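# Minimax Bounds for the Long Memory Parameter of a Gaussian Series under Arbitrary Patterns of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the memory parameter $d$ of a stationary Gaussian series can be estimated from an arbitrary known set of observation times in $\{1,\dots,n\}$, chosen independently of the series. The model is the infinite-order fractional exponential (FEXP) model with unknown mean, known smoothness $\beta>0$, and $d$ in a compact subset of $(0,1/2)$. We bound the minimax risk from both sides by explicit expressions in the capacities of the observed set at dyadic scales. The upper bound applies when it is at most $(\log n)^{-8}$. The two expressions differ only by the deletion of a bounded number of scales, and they agree in order under a regularity condition. Every pattern that retains a fixed fraction of the data gives the complete-data rate $n^{-\beta/(2\beta+1)}$. Sparse random sampling has a phase transition at $d=1/4$. In a window of sufficient polynomial length, the best $N$ observation times give the rate $N^{-\beta/(2\beta+1-2d)}$, which is faster than the minimax rate for $N$ consecutive observations. Finally, we find the necessary and sufficient condition for an infinite pattern to determine $d$. Under it, the exact-likelihood posterior of $d$ is consistent at prior-almost every parameter.

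**Keywords:** capacity; FEXP; long-range dependence; minimax rate; missing data; posterior consistency; sampling design

## 1 Introduction

Long memory is usually detected in long records, and in hydrology, climatology and economics such records are seldom complete. Their gaps may be periodic, clustered or scattered, and often follow no credible probability model. It is therefore important to know how much a given set of observation times reveals about the memory parameter, and how to extract that information.

We consider a stationary Gaussian series $\{x_t\}$ with mean $\mu$ and spectral density

$$f(\lambda)=f_d(\lambda)\exp\Big\{\sum_{k\ge0}b_k\cos k\lambda\Big\},\qquad f_d(\lambda)=|1-e^{i\lambda}|^{-2d},\quad 0<d<1/2. \tag{1}$$

For complete data the theory is mature. With a short memory component of smoothness $\beta$, the optimal rate for $d$ is $n^{-\beta/(2\beta+1)}$. See Giraitis et al. (1997) for local smoothness classes, and Moulines and Soulier (1999) and Iouditsky et al. (2001) for FEXP classes. Holan et al. (2009) proposed a hierarchical Bayesian FEXP model based on the exact likelihood. Posterior consistency and rates for infinite-order models were obtained by Rousseau et al. (2012) and Kruijer and Rousseau (2013).

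Much less is known when observations are missing. Palma and Chan (1997) developed likelihood methods for parametric models, and Knight et al. (2017) and Craigmile and Mondal (2020) developed wavelet estimators. For randomly sampled continuous-time processes, Bardet and Bertrand (2010) studied spectral estimation, and Ould Haye et al. (2024) proved consistency of the local Whittle estimator under Poisson sampling. We know of no minimax theory for a general pattern.

Our starting point is Section 3.3 of Holan et al. (2009). They observe that the exact likelihood, unlike the periodogram, extends easily to incomplete data, but they do not study the resulting inference. Their likelihood can be written down for any pattern. We ask for which patterns it determines $d$, and how accurately.

The answer involves another parameter of their model, the mean. For an interval $I$, let $u(I)$ measure the efficiency with which the observed part of $I$ estimates $\mu$, relative to the whole of $I$. This is a normalized capacity in the sense of potential theory. We show that two nearby, non-adjacent intervals of equal length supply about $u(I)u(I')$ units of information on the autocovariance at that scale. These contributions add over locations and scales. This remains true for $d\ge1/4$, where the autocovariances are not square summable and sample autocovariances converge slowly.

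Theorem 1 turns this principle into lower and upper risk bounds for an arbitrary pattern. Three consequences follow, each valid when the stated rate is at most $(\log n)^{-9}$.

* If each time is retained independently with probability $p$ and $d\neq1/4$, we obtain the minimax rate. It equals the complete-data rate exactly when $p\gtrsim n^{-2d/(2\beta+1)}$.
* The worst pattern that retains a fraction $p$ has rate $(np^{\zeta})^{-\beta/(2\beta+1)}$, up to a power of $\log(e/p)$, where $\zeta=\min\{3-4d,1/(2d)\}$.
* The best pattern with $N$ points has rate $\max\{n^{-\beta/(2\beta+1)},N^{-\beta/(2\beta+1-2d)}\}$.

Several of our tools are classical. Sums of dyadic capacities appear in Wiener's test (Itô and McKean 1960). Conditioning on the data outside a window recalls the pseudo-likelihood of Besag (1975). We choose linear weights by convex separation, as in Donoho (1994), and use an almost-diagonal estimate of the type in Frazier and Jawerth (1990).

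Section 2 defines the model and the information carried by a pattern, and Section 3 constructs the estimator. Section 4 states the main theorems, which Section 5 applies to random, worst-case and optimal patterns. Section 6 discusses limitations. The proofs are in the appendices.

## 2 FEXP Model with Missing Data

### 2.1 The Model

Fix $\beta>0$, $L>0$ and $D=[d_-,d_+]$ with $0<d_-<d_+<1/2$. The parameter $\theta=(\mu,d,b)$ ranges over

$$\Theta=\mathbb R\times D\times\{b:\|b\|_\beta\le L\},\qquad \|b\|_\beta=\sum_k(1+|k|)^\beta|b_k|+\sup_k(1+|k|)^{\beta+1}|b_k| .$$

The norm is finite for every $\beta$ in finite-order FEXP models and in stationary, invertible ARFIMA models. Write $\gamma(h)=(2\pi)^{-1}\int_{-\pi}^\pi f(\lambda)e^{ih\lambda}\,\mathrm d\lambda$, and let $\gamma_d$ correspond to $f_d$. Throughout,

$$\alpha=1-2d,\qquad \alpha_-=1-2d_+,\qquad \Lambda=\log n,\qquad n\ge3,$$

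and $q$ is the largest integer with $2q<\beta$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$, $L$ and $D$.

We observe $(x_t)_{t\in S}$ for a known set $S\subset\{1,\dots,n\}$. If $S$ is random, it is independent of the series and we condition on it. The difficulty of the problem depends on $d$, so we use the local minimax risk

$$R(S,d_0)=\inf_{\widehat d}\ \sup_{\theta\in\Theta:\ |d-d_0|\le1/\Lambda}\big\{\mathbb E_\theta(\widehat d-d)^2\big\}^{1/2}.$$

Our estimator does not use $d_0$.

### 2.2 Capacity and Information

For a finite set $A\subset\mathbb Z$, let $G_A=[\gamma_d(s-t)]_{s,t\in A}$ and define

$$\operatorname{Cap}(A)=\underline1'G_A^{-1}\underline1,\qquad \nu_A=G_A^{-1}\underline1/\operatorname{Cap}(A),\qquad\operatorname{Cap}(\emptyset)=0 .$$

Under $f_d$, the best linear unbiased estimator of $\mu$ from $A$ is $\nu_A'x$, and its variance is $1/\operatorname{Cap}(A)$. Vectors are extended by zeros when necessary.

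A dyadic interval of level $j\ge0$ has the form $\{i2^j+1,\dots,(i+1)2^j\}$. Two such intervals $I<I'$ form a *Whitney pair* of level $j$ if they are not adjacent but their parents are. Each interval belongs to at most three such pairs. Any $(s,t)$ with $t-s\ge2$ lies in $I\times I'$ for exactly one Whitney pair. We call its level $j$ the level of $(s,t)$; it satisfies $2^j<t-s<2^{j+2}$.

For $I$ of level $j$, put

$$u(I)=2^{-j\alpha}\operatorname{Cap}(S\cap I),\qquad J_j=J_j(S,d)=\sum_{(I,I')\text{ of level }j}u(I)u(I'). \tag{2}$$

For complete data $J_j\asymp n2^{-j}$ when $2^{j+2}\le n$, which is the number of Fourier frequencies in the corresponding octave. In general, $J_j$ takes the place of that number.

Estimating $d$ amounts to fitting a slope across levels, with an unknown intercept and a bias of order $2^{-\beta j}$ at level $j$. Accordingly, for an integer $K\ge0$ define

$$F_K(\varepsilon)=\min_{a\in\mathbb R}\ \min_{|E|\le K}\ \sum_{j\notin E}J_j\big\{\varepsilon(1+|j-a|)-2^{-\beta j}\big\}_+^2,\qquad r_K(S,d)=\inf\{\varepsilon>0:F_K(\varepsilon)\ge1\}. \tag{3}$$

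Here $E$ ranges over sets of levels, and $\inf\emptyset=\infty$. Since $J_j=0$ when $2^j\ge n$, we may restrict $a$ to $[0,\log_2n]$.

## 3 Estimation

### 3.1 One Statistic for Each Level

Fix a trial value $d_1\in D$ and put $\alpha_1=1-2d_1$. In this section all quantities from Section 2.2 are computed at $d_1$, and only levels with $J_j>0$ are used. Center the data by $y=x-(\nu_S'x)\underline1$.

Let $P=(I,I')$ be a Whitney pair of level $j$ with both intervals meeting $S$. Its *window* $W_P$ is the set of points of $S$ within distance $B2^j$ of $I\cup I'$, where $B=2^{2+1/\alpha_-}$. Let $z_P'x$ be the residual of $\nu_{S\cap I'}'x$ after linear regression on $(x_t)_{t\in S\setminus W_P}$, the regression being computed under $\mathcal N(0,G_S)$. Define

$$T_j=\frac{2^{j\alpha_1}}{J_j}\sum_{P\text{ of level }j}u(I)u(I')\,(\nu_{S\cap I}'y)(z_P'y). \tag{4}$$

Using a residual in one factor controls the long-range dependence among the products. Leaving the other factor unchanged keeps short lags out of the mean.

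Apart from the centering and the factor $2^{j\alpha_1}$, the weight that $T_j$ gives to lag $h$ is

$$\xi_j(h)=J_j^{-1}\sum_Pu(I)u(I')\sum_{|s-t|=h}\nu_{S\cap I}(s)z_P(t).$$

From these known weights form

$$m_j(v)=\sum_h\xi_j(h)(h/2^j)^{-v},\qquad e_{jl}=4^{-jl}m_j(\alpha_1+2l),\qquad \sigma_j=j(\log2)\,m_j(\alpha_1)-m_j'(\alpha_1).$$

### 3.2 The Algorithm

Lemma 1 below shows that $h^\alpha\gamma(h)$ tends to a limit $c_0$ that lies in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$ for all $\theta\in\Theta$. Let $K=K(\beta,L,D)$ be the integer chosen in Appendix C. The estimator $\widehat d$ is computed as follows.

**Step 1:** Set $d_1=d_+$.

**Step 2:** If $d_1<d_-$ or $r_K(S,d_1)=\infty$, return $d_-$. Otherwise put $\rho=r_K(S,d_1)$ and compute the $T_j$.

**Step 3:** Check whether there are $v_0\in[\underline c,\overline c]$ and real $v_1,\dots,v_q$ such that, for all $j$,

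$$\Big|T_j-\sum_{l=0}^qv_le_{jl}\Big|\le\Lambda^2\big(J_j^{-1/2}+2^{-\beta j}\big)+\Lambda^4\rho .$$

**Step 4:** Among weights with $\sum_jw_j\sigma_j=1$ and $\sum_jw_je_{jl}=0$ for $0\le l\le q$, minimize

$$\Big(\sum_jw_j^2/J_j\Big)^{1/2}+\sum_j|w_j|(\rho+2^{-\beta j}). \tag{5}$$

Check whether $\sum_jw_jT_j\ge0$.

**Step 5:** If both checks succeed, return $d_1$. Otherwise replace $d_1$ by $d_1-\rho$ and go to Step 2.

## 4 Asymptotic Properties

**Theorem 1.** *There are $K$, $c>0$ and $C$, depending only on $\beta$, $L$ and $D$, such that the following hold for all $n\ge3$ and all $S\subset\{1,\dots,n\}$.*

*(a) For every $d\in D$, $\ R(S,d)\ge c\min\{r_0(S,d),1/\log n\}$.*

*(b) For every $\theta\in\Theta$ with $r_K(S,d)\le(\log n)^{-8}$, the estimator of Section 3 satisfies*

$$\mathbb E_\theta(\widehat d-d)^2\le C\,r_K(S,d)^2 .$$

*(c) Suppose that $r_0(S,d)\le(\log n)^{-9}$ and that $J_j\le C_0(J_{j+1}+1)$ for all $j$. Then $R(S,d)\asymp r_0(S,d)$, with constants that also depend on $C_0$.*

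**Remark 1.** Part (b) is false with $K=0$. Take $S=\{im,im+h:1\le i\le N\}$, with $h=\lfloor N^{1/4}\rfloor$, $m=\lceil N^{2/\alpha}\rceil$ and $n=Nm+h$. Then $r_0$ is polynomially small in $n$. For $|\kappa|=\eta/\Lambda$, however, we can choose $\varrho=1+O(\eta)$ and $v=O(\eta)$ so that $\varrho f_{d+\kappa}+v|1-e^{i\lambda}|^{2q+2}$ has the same autocovariances as $f_d$ at lags $0$ and $h$. For small $\eta$ and a suitable sign of $\kappa$, this density belongs to the model. The two covariance matrices on $S$ differ by $O(1/N)$ in Frobenius norm, so $R(S,d)\asymp1/\Lambda$.

**Remark 2.** The exact-likelihood posterior attains the rate $r_K$ on average over the prior. Let $\theta$ be drawn from any prior on $\Theta$ under which $r_K(S,d)\le\Lambda^{-8}$, and let $d'$ be a posterior draw. The pairs $(d,x)$ and $(d',x)$ have the same law. Applying (b) to both and using (A.3) below gives

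$$\mathbb P\{|d'-d|>Cz\,r_K(S,d)\}\lesssim z^{-2},\qquad1\le z\le\Lambda^7/2 .$$

The next result has no restriction on the rate. Let $\Theta_\infty$ consist of all $(\mu,d,b)$ with $0<d<1/2$ and $\|b\|_\beta<\infty$ for some $\beta>0$. For an infinite set $S$ of positive integers, consider the condition

$$\sum_{s,t\in S:\ |s-t|>H}|s-t|^{4d-2}=\infty\qquad\text{for every }H\ge1. \tag{6}$$

**Theorem 2.** *(a) There is a measurable function of $(x_t)_{t\in S}$ that equals $d$ almost surely under every $\theta\in\Theta_\infty$ satisfying (6). Consequently, for any prior $\Pi$ on $\Theta_\infty$ and $\Pi$-almost every such $\theta$, the posterior of $d$ given $(x_t)_{t\in S,\,t\le n}$ concentrates at the true value almost surely, and the posterior mean converges to that value.*

*(b) Suppose that $\theta\in\Theta_\infty$ violates (6). For every $d'\in(0,d)$ there is a finite-order FEXP model with memory parameter $d'$ whose law on $S$ is mutually absolutely continuous with that of $\theta$. No sequence of estimators is consistent under both.*

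Part (a) covers the hierarchical prior of Holan et al. (2009), with or without a bound on the order. Condition (6) holds for every $d$ when $S$ is the set of primes, and for no $d$ when $S$ is the set of powers of two. For the perfect squares it holds exactly when $d\ge1/4$.

## 5 Case Studies

In each corollary $d\in D$, and the upper bound is attained by the estimator of Section 3.

### 5.1 Observations Missing at Random

**Corollary 1.** *Let each time in $\{1,\dots,n\}$ be retained independently with probability $p$. Let $d\ne1/4$, and put*

$$\varepsilon_n=\begin{cases}\max\{n^{-\beta/(2\beta+1)},\ (np^2)^{-\beta/(2\beta+1-4d)}\},&d<1/4,\\ \max\{n^{-\beta/(2\beta+1)},\ (np^{1/(2d)})^{-1/2}\},&d>1/4.\end{cases}$$

*If $\varepsilon_n\le(\log n)^{-9}$, then $R(S,d)\asymp\varepsilon_n$ with probability $1-O(1/n)$. The constants may also depend on $d$.*

A vanishing fraction $n^{-2d/(2\beta+1)}$ of the data thus preserves the complete-data rate. Below this threshold, and for $d>1/4$, the rate does not depend on $\beta$. The information then concentrates at the scale $p^{-1/(2d)}$, where the long memory emerges from the sampling noise. A similar critical scale governs estimation of the Hurst index from noisy data (Gloter and Hoffmann 2007).

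### 5.2 The Worst Pattern

**Corollary 2.** *Let $N\le n$, $p=N/n$, $\zeta=\min\{3-4d,1/(2d)\}$ and $\varepsilon_n=(np^\zeta)^{-\beta/(2\beta+1)}$. If $\varepsilon_n\le(\log n)^{-9}$, then*

$$\varepsilon_n\{\log(e/p)\}^{-3/2}\lesssim\max_{|S|=N}R(S,d)\lesssim\varepsilon_n .$$

In particular, deleting any fixed proportion of the times, however they are placed, does not change the rate. This includes periodic patterns under which $f$ itself is not identifiable.

### 5.3 The Best Pattern

**Corollary 3.** *Let $N\le n$ and $\varepsilon_n=\max\{n^{-\beta/(2\beta+1)},N^{-\beta/(2\beta+1-2d)}\}$. If $\varepsilon_n\le(\log n)^{-9}$, then*

$$\min_{|S|=N}R(S,d)\asymp\varepsilon_n .$$

*The rate is attained by an arithmetic progression of at most $N$ points with spacing of order $\varepsilon_n^{-2d/\beta}$.*

Consecutive sampling is therefore suboptimal when measurements are costly and a longer window is available. For $\beta=2$ and $d=0.4$, spacing the observations improves the rate from $N^{-2/5}$ to $N^{-10/21}$. The optimal spacing depends on $d$, but by (A.3) a design built for $d_0$ keeps its guarantee for all $d\ge d_0$.

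## 6 Discussion

The numbers $J_j$ depend only on the observation times and a trial value of $d$. They can therefore be computed before any data are examined, to compare designs or to see which scales a gappy record informs.

Several questions remain open. The smoothness $\beta$ is taken as known. The proofs use Gaussianity and $d>0$, and they do not cover missingness that depends on the values of the series. When a few isolated scales carry almost all the information, $r_0$ and $r_K$ can differ in order, and Theorem 1 then only brackets the risk. Finally, our statements about the posterior hold on average or almost everywhere under the prior. We have not proved that a particular posterior attains the rate uniformly over $\Theta$.

## Appendix A - Preliminaries

For $0<|d|<1/2$,

$$\gamma_d(h)=\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}\,\frac{\Gamma(|h|+d)}{\Gamma(|h|+1-d)}. \tag{A.1}$$

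The function $x^{1-2d}\gamma_d(x)$ has an asymptotic expansion in powers of $x^{-2}$, valid in a complex sector and locally uniformly in $d$ (Fields 1966). By Cauchy's estimates it may be differentiated in $x$ and in $d$.

For $d\in D$, the sequence $\gamma_d$ is decreasing and convex on $h\ge0$, and $\gamma_d(h)\asymp(1+|h|)^{-\alpha}$. The sequence $\gamma_{-d}$ sums to zero, and $-\gamma_{-d}(h)\asymp|h|^{-1-2d}$ for $h\neq0$.

On two-sided sequences, $\|a*a'\|_\beta\lesssim\|a\|_\beta\|a'\|_\beta$. Hence exponentials, and logarithms near the identity, are controlled in this norm by their power series.

**Lemma 1.** *For $\theta\in\Theta$ there are $c_0\asymp1$ and $c_1,\dots,c_q=O(1)$ such that, for $h\ge1$,*

$$\gamma(h)=\sum_{l=0}^qc_lh^{-\alpha-2l}+O(h^{-\alpha-\beta}). \tag{A.2}$$

*Proof.* We have $\gamma(h)=\sum_kg_k\gamma_d(h-k)$, where the Fourier coefficients $g_k$ of $f/f_d$ are symmetric and satisfy $\|g\|_\beta\lesssim1$. Since $|g_k|\lesssim|k|^{-1-\beta}$, the terms with $|k|>h/2$ contribute $O(h^{-\alpha-\beta})$.

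For the other terms, expand $\gamma_d(h-k)$ about $h$ to order $2q+1$. The odd powers cancel. The remainder is $O(h^{-\alpha-\beta})$, because $2q+2\ge\beta$ and $\sum|k|^\beta|g_k|\lesssim1$. Extending the sums $\sum k^{2l}g_k$, $l\le q$, to all $k$ gives an error of the same order. Now insert the expansions of the derivatives $\gamma_d^{(2l)}$. The leading coefficient is the first factor in (A.1) times $\exp\sum b_k$. □

**Lemma 2.** *Let $d,d_1\in D$.*

*(i) The matrix $G_A^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $\nu_A$ is a probability vector, and $1/\operatorname{Cap}(A)=\min\nu'G_A\nu$ over probability vectors $\nu$.*

*(ii) Capacity is monotone and subadditive, and $\operatorname{Cap}(A)\lesssim\min\{|A|,(1+\operatorname{diam}A)^\alpha\}$. In particular, $u(I)\lesssim1$ and $J_j\lesssim n2^{-j}$.*

*(iii) If $d\le d_1+1/\Lambda$, then $J_j(S,d)\lesssim J_j(S,d_1)$. Also, the covariance matrix $\Sigma$ of the data under $\theta=(\mu,d,b)\in\Theta$ satisfies $\Sigma\le CG_S$, with $G_S$ computed at $d_1$.*

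*Proof.* (i) We have $1/f_d=\sum_{h\ne0}|\gamma_{-d}(h)|(1-\cos h\lambda)$. Thus $\gamma_d$ is a multiple of the Green function of a transient random walk. It follows that $G_A$ is a multiple of $(\mathrm{Id}-P_A)^{-1}$, where $P_A$ is the substochastic matrix of successive visits to $A$.

(ii) Monotonicity and the upper bound follow from (i). For subadditivity, let $A\subset A'$, and let $e,e'$ be the nonnegative vectors $G_A^{-1}\underline1$ and $G_{A'}^{-1}\underline1$. Then

$$\sum_{s\in A}e'(s)\le\sum_{s,t}e'(s)\gamma_d(s-t)e(t)=\operatorname{Cap}(A).$$

Sum this inequality over sets $A$ that cover $A'$.

(iii) By (i), $1/u(I)\asymp\min_\nu\sum\nu(s)\nu(t)\{2^j/(1+|s-t|)\}^\alpha$. The ratio in braces lies in $[1,n]$ when $2^j<n$, which gives the first claim. For the second, $f\lesssim f_{d_1}$ on $|\lambda|\ge n^{-1/\alpha_-}$. The remaining frequencies contribute at most $Cn^{1-\alpha/\alpha_-}|v|^2\lesssim v'G_Sv$ to $v'\Sigma v$. □

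The function $F_K$ is continuous, and $F_K(z\varepsilon)\ge z^2F_K(\varepsilon)$ for $z\ge1$. Taking $a=0$ gives $F_0(\varepsilon)\lesssim n\varepsilon^2$. With Lemma 2, these facts yield

$$r_K\ge r_0\gtrsim n^{-1/2},\qquad r_K(S,d_1)\lesssim r_K(S,d)\quad\text{if }d\le d_1+1/\Lambda. \tag{A.3}$$

Our upper bounds on the risk are therefore trivial for bounded $n$, and in proving them we take $n$ large.

## Appendix B - The Lower Bound

**Lemma 3.** *Let $\Delta$ be an even sequence that vanishes for $|h|\le1$. Suppose that, whenever $2^j<n$, its differences of order $k=0,1,2$ on $(2^j,2^{j+2})$ are at most $a_j2^{-j(\alpha+k)}$ in absolute value. Then*

$$\big\|G_S^{-1/2}[\Delta(s-t)]_{s,t\in S}\,G_S^{-1/2}\big\|_F^2\lesssim\sum_ja_j^2J_j .$$

*Proof.* Give sequences on $\mathbb Z$ the inner product $\langle\varphi,\psi\rangle=(2\pi)^{-1}\int\widehat\varphi\,\overline{\widehat\psi}/f_d$. By Cauchy–Schwarz, the restriction of $\varphi$ to $S$ satisfies $\varphi_S'G_S^{-1}\varphi_S\le\|\varphi\|^2$. The tensor square of the restriction map is then also a contraction. So it suffices to extend $\Delta(t-s)1_{\{t>s\}}$ from $S\times S$ to $\mathbb Z^2$ with squared tensor norm $O(\sum a_j^2J_j)$.

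We use two facts. First, $1/f_d$ is a Muckenhoupt $A_2$ weight, uniformly in $d\in D$, so the Riesz projection is bounded on $L^2(1/f_d)$ (Hunt et al. 1973). Hence $\|1_I\varphi\|\lesssim\|\varphi\|$ for every interval $I$.

Second, if $\varphi$ is supported in an interval $I$, pairing it with its sign gives $\sum|\varphi(s)|\lesssim|I|^{1/2+d}\|\varphi\|$. Now $\langle\varphi,\psi\rangle=\sum\gamma_{-d}(s-t)\varphi(s)\psi(t)$. So for $\psi$ supported in a disjoint interval $I_1$,

$$|\langle\varphi,\psi\rangle|\lesssim(|I||I_1|)^{1/2+d}\operatorname{dist}(I,I_1)^{-1-2d}\|\varphi\|\|\psi\|. \tag{B.1}$$

For a dyadic interval $I$ meeting $S$, let $v_I=\operatorname{Cap}(S\cap I)\,\gamma_d*\nu_{S\cap I}$. Then $v_I=1$ on $S\cap I$, and $\|v_I\|^2=\operatorname{Cap}(S\cap I)$. Our extension is $\sum_P\Phi_P$, summed over Whitney pairs $P=(I,I')$ with both intervals meeting $S$, where

$$\Phi_P(s,t)=\Delta(t-s)\,1_{I\times I'}(s,t)\,v_I(s)v_{I'}(t).$$

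By summation by parts, $\Delta(t-s)1_{I\times I'}$ is a linear combination of indicators of subrectangles, with coefficients of absolute sum $O(a_j2^{-j\alpha})$. By the first fact, $\Phi_P=\sum_k\varphi_k\otimes\psi_k$ with $\varphi_k$ supported in $I$, $\psi_k$ supported in $I'$, and

$$\sum_k\|\varphi_k\|\|\psi_k\|\lesssim x_P:=a_j\{u(I)u(I')\}^{1/2}.$$

Let $P_1=(I_1,I_1')$ have level $i\le j$. We claim that

$$|\langle\Phi_P,\Phi_{P_1}\rangle|\lesssim x_Px_{P_1}2^{-(j-i)(1/2+d)}\{1+2^{-j}\operatorname{dist}(I,I_1)\}^{-1-2d}.$$

If $\operatorname{dist}(I,I_1)\ge2^{j-2}$, apply (B.1) to the first factors. If not, and $j-i\ge4$, then $\operatorname{dist}(I',I_1')\ge2^{j-1}$, and we apply (B.1) to the second factors. In the remaining case the claim follows from Cauchy–Schwarz.

The last factor in the claim sums to $O(2^{j-i})$ over $P_1$, and to $O(1)$ over $P$. By Schur's test, levels $i$ and $j$ contribute at most $C2^{-(j-i)d}(a_j^2J_j)^{1/2}(a_i^2J_i)^{1/2}$ to $\|\sum\Phi_P\|^2$. Summing over $i$ and $j$ proves the lemma. □

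**Proof of Theorem 1(a).** We compare $f_d$ with a density whose autocovariances agree exactly with $\gamma_d$ at short lags. Both means are zero.

*Choice of scale.* Put $\varepsilon=\frac12\min\{r_0(S,d),1/\Lambda\}$, so that $F_0(\varepsilon)<1$. Let $a\in[0,\log_2n]$ attain the minimum in (3). Let $\ell$ be the least $j\ge0$ with $\varepsilon(1+|j-a|)\ge C_12^{-\beta j}$, where $C_1=2\sup_{k\ge0}(1+k)2^{-\beta k}$. Then $\varepsilon(1+|j-a|)\ge2\cdot2^{-\beta j}$ for all $j\ge\ell$. Hence

$$\sum_{j\ge\ell}J_j\varepsilon^2(1+|j-a|)^2\le4,\qquad\varepsilon(1+|\ell-a|)\lesssim2^{-\beta\ell}. \tag{B.2}$$

The second bound follows from the minimality of $\ell$, or from $\varepsilon\le1/\Lambda$ if $\ell=0$.

Let $H=2^{\ell+\ell_0}$ for a large constant $\ell_0\ge1$. By (A.3) and (B.2), $H\lesssim n^{1/(2\beta)}$. For a small constant $\eta$, choose $\kappa=\pm\eta\varepsilon$ with $d_1=d+\kappa\in D$, and put

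$$\varrho=2^{-2\kappa a},\qquad\Psi=\varrho\gamma_{d_1}-\gamma_d,\qquad\omega=|\kappa|(1+|\ell-a|)\lesssim\eta H^{-\beta}.$$

By (A.1), $|\Psi(0)|\lesssim|\kappa|(1+a)$, and for $x\ge1$ and $k\le2$,

$$|\Psi^{(k)}(x)|\lesssim|\kappa|(1+|\log_2x-a|)\,x^{-\alpha-k+2|\kappa|}. \tag{B.3}$$

The factor $x^{2|\kappa|}$ is bounded for $x\lesssim n+H$, and it is $O((x/H)^{\alpha/2})$ for all $x\ge H$.

*The alternative.* Take smooth even functions $\chi$ and $\psi$ supported in $[-2,2]$. Let $\chi=1$ and $\psi=0$ on $[-1,1]$, and let $\psi>0$ on $(1,2)$. Set

$$\Psi_0(h)=\chi(h/H)\Psi(h)+\psi(h/H)\sum_{l=0}^qv_l(h/H)^{2l},$$

and choose the $v_l$ so that $\sum_hh^{2l}\Psi_0(h)=0$ for $0\le l\le q$. After rescaling, this linear system has matrix $H^{-1}\sum_h\psi(h/H)(h/H)^{2l+2l'}$, which is uniformly positive definite for large $\ell_0$. By (B.3) its right side is $O(\omega H^{-\alpha})$. Thus $|v_l|\lesssim\omega H^{-\alpha}$ and $\sum_h|\Psi_0(h)|\lesssim\omega H^{2d}$.

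Let $\Delta=\Psi-\Psi_0$. It vanishes for $|h|\le H$, and for all $h$,

$$|\Delta(h)|\lesssim\omega H^{-\alpha},\qquad|\Delta(h+1)-\Delta(h)|\lesssim\omega H^{-\alpha-1}.$$

Let $\widetilde f$ be the even function with Fourier coefficients $\gamma_d+\Delta=\varrho\gamma_{d_1}-\Psi_0$.

*The alternative belongs to the model.* The Fourier coefficients of $\widetilde f/f_{d_1}$ have the two representations

$$g=\gamma_{-\kappa}+\Delta*\gamma_{-d_1}=\varrho1_{\{0\}}-\Psi_0*\gamma_{-d_1}.$$

For $|k|\le8H$ we use the first. There $|\gamma_{-\kappa}(k)-1_{\{0\}}(k)|\lesssim|\kappa|/(1+|k|)$. Since $\gamma_{-d_1}$ sums to zero,

$$|\Delta*\gamma_{-d_1}(k)|\lesssim\omega H^{-\alpha}\sum_{h\ne0}|h|^{-1-2d_1}\min(1,|h|/H)\lesssim\omega/H .$$

For $|k|>8H$ we use the second. The moments of $\Psi_0$ vanish through order $2q+1$, so Taylor's formula gives

$$|g_k|\lesssim\omega|k|^{-1}(H/|k|)^{2q+2+2d_1}.$$

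Since $2q+2\ge\beta$, these bounds give $\|g-1_{\{0\}}\|_\beta\lesssim\omega H^\beta\lesssim\eta$. For small $\eta$, therefore, $\widetilde f$ has the form (1) with memory parameter $d_1$ and $\|b\|_\beta\le L$.

*Conclusion.* Lemma 3 applies with $a_j=C|\kappa|(1+|j-a|)1_{\{j\ge\ell\}}$. By (B.2), the squared Frobenius norm there is $O(\eta^2)$. For small $\eta$, so is the Kullback–Leibler divergence between the two Gaussian laws on $S$. Le Cam's two-point bound now gives $R(S,d)\gtrsim|\kappa|$. □

## Appendix C - The Upper Bound

Here $G=G_S$, the capacities and the $J_j$ are computed at the trial value $d_1$. For the true parameter $\theta$, put

$$\delta=\alpha-\alpha_1=2(d_1-d),\qquad\tau_j=2^{j\alpha_1}\sum_h\xi_j(h)\gamma(h).$$

**Lemma 4.** *(i) On $[\alpha_-,2q+1]$ we have $m_j\asymp1$ and $|m_j'|+|m_j''|\lesssim1$. Moreover,*

$$\tau_j=2^{-j\delta}\Big\{\sum_{l=0}^qc_l4^{-jl}m_j(\alpha_1+\delta+2l)+O(2^{-\beta j})\Big\}. \tag{C.1}$$

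*(ii) Let $d\le d_1+1/\Lambda$. For real weights $w_j$, put $Y=\sum w_j(T_j-\tau_j)$ and $V=\sum w_j^2/J_j$. Then $\mathbb EY^2\lesssim V$, and $\mathbb P(|Y|>z\sqrt V)\lesssim e^{-cz}$ for $z>0$.*

*Proof.* (i) Let $Q=G^{-1}$ and $\varphi_P=Gz_P$. Since $z_P$ defines a residual, $\varphi_P$ vanishes outside $W=W_P$. On $W$ it equals $Q_{WW}^{-1}\nu_{S\cap I'}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $\varphi_P\ge0$. By Lemma 2(i), $z_P=Q\varphi_P$ is nonpositive outside $W$ and has a nonnegative sum.

Hence $\xi_j$ is a probability measure on $(2^j,2^{j+2})$ minus a measure of mass at most one on $(B2^j,\infty)$. This gives $1\ge m_j(v)\ge4^{-v}-B^{-v}\ge4^{-v}/2$, and the bounds on the derivatives. Formula (C.1) follows from (A.2).

(ii) Give $\mathbb R^S$ the inner product $\langle v,v_1\rangle=v'Gv_1$, and give matrices the tensor norm $\|A\|=\|G^{1/2}AG^{1/2}\|_F$.

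*Within a level.* We have

$$\varphi'Q\varphi=\sum_s(Q\underline1)_s\varphi(s)^2+\sum_{s<t}|Q_{st}|\{\varphi(s)-\varphi(t)\}^2 .$$

The windows of one level have bounded overlap, so each square involves boundedly many of the $\varphi_P$. By Cauchy–Schwarz, $\|\sum x_Pz_P\|^2\lesssim\sum x_P^2\|z_P\|^2$ for real $x_P$. Also $\|z_P\|^2\le1/\operatorname{Cap}(S\cap I')$, because regression reduces variance. Applying this coordinatewise, for vectors $v_P$ in any Hilbert space we get

$$\Big\|\sum_{P\text{ of level }j}v_P\otimes z_P\Big\|^2\lesssim\sum_P\|v_P\|^2/\operatorname{Cap}(S\cap I'). \tag{C.2}$$

Put $A_j=2^{j\alpha_1}\sum_Pu(I)u(I')\,\nu_{S\cap I}\otimes z_P$. Then (C.2) gives $\|A_j\|^2\lesssim J_j$.

*Between levels.* Let $P=(I,I')$ have level $j$ and $P_1=(I_1,I_1')$ have level $i$, with $2^{j-i}\ge2(B+4)$. If $\operatorname{dist}(I,I_1)\le2^{j-1}$, then $W_{P_1}\subset W_P\setminus I'$. The vector $z_P$ vanishes there, so $\langle z_P,z_{P_1}\rangle=z_P'\varphi_{P_1}=0$.

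The first tensor factors therefore enter $\langle A_j,A_i\rangle$ only through lags above $2^{j-1}$. In those factors we may replace $\gamma_{d_1}$ by the even sequence $\gamma_*$ that agrees with it for $|h|\ge2^{j-1}$ and is affine on $[0,2^{j-1}+1]$. This sequence is convex and decreases to zero on $h\ge0$, so it is positive definite by Pólya's criterion.

Since $\gamma_*(0)\lesssim2^{-j\alpha_1}$, every probability vector has squared norm $O(2^{-j\alpha_1})$ in the new inner product. By Lemma 2(ii),

$$\|\nu_{S\cap I}\|_*^2\lesssim\|\nu_{S\cap I}\|^2,\qquad\|\nu_{S\cap I_1}\|_*^2\lesssim2^{-(j-i)\alpha_1}\|\nu_{S\cap I_1}\|^2 .$$

Cauchy–Schwarz and (C.2) now give $|\langle A_j,A_i\rangle|\lesssim2^{-(j-i)\alpha_1/2}(J_jJ_i)^{1/2}$. The same bound holds trivially when $j-i$ is bounded. Hence $A=\sum w_jA_j/J_j$ satisfies $\|A\|^2\lesssim V$.

*The unknown mean.* Write $x=\mu\underline1+G^{1/2}Z$. By Lemma 2(iii), the covariance matrix $\Omega$ of $Z$ has bounded operator norm. We have $y=G^{1/2}MZ$, where $M$ is the orthogonal projection onto the complement of $G^{-1/2}\underline1$. With $\widetilde A=G^{1/2}AG^{1/2}$,

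$$Y=Z'M\widetilde AMZ-\operatorname{tr}(\widetilde A\Omega).$$

The variance of $Y$ is $O(\|A\|^2)$. Its mean is $O(\|A\|)$, because $M\widetilde AM-\widetilde A$ has rank at most two and Frobenius norm at most $\|A\|$.

Finally, every polynomial $Y$ of degree two in Gaussian variables satisfies $\mathbb P\{|Y|>z(\mathbb EY^2)^{1/2}\}\le Ce^{-cz}$ (Janson 1997, Theorem 6.7). □

**Lemma 5.** *Let $s_j\ne0$ satisfy $|s_i|\le C_*(1+|i-j|)|s_j|$ on a set of levels. For any real $v_1,\dots,v_q$, the inequality*

$$\Big|s_j+\sum_{l=1}^qv_le_{jl}\Big|\ge|s_j|/2$$

*fails at no more than $K_*$ of these levels, where $K_*$ depends only on $C_*$ and $q$.*

*Proof.* Assume $q\ge1$ and discard zero terms. Recall that $e_{jl}\asymp4^{-jl}$. Between levels $i<j$, the absolute ratio of any two terms changes, in a fixed direction, by a factor of at least $c4^{j-i}/(1+j-i)$. It therefore lies in $[1/(2q),2q]$ at boundedly many levels. At every other level, the largest term in absolute value is at least twice the sum of the absolute values of the rest. □

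We apply Lemma 5 twice below, with constants that do not depend on $K$. We take $K$ to be a bound on the sizes of the two resulting exceptional sets.

**Lemma 6.** *If $\rho=r_K(S,d_1)<\infty$, the constraints in Step 4 can be met, and the minimum of (5) is $O(\rho)$.*

*Proof.* Let $\mathcal V$ be the span of the vectors $(e_{jl})_j$, $0\le l\le q$. With $a=v_0/\log2$,

$$\sigma_j-v_0e_{j0}=(\log2)\,m_j(\alpha_1)\{j-a+O(1)\}.$$

Discard the boundedly many levels near $a$ and apply Lemma 5. For every $v\in\mathcal V$ we obtain $a$ and $E$, with $|E|\le K$, such that $|\sigma_j-v_j|\ge2c(1+|j-a|)$ for $j\notin E$.

Let $\mathcal B=\{x:|x_j|\le c(\rho+2^{-\beta j})\}$. Since $F_K(\rho)\ge1$, the distance from $\rho\sigma$ to the convex set $\mathcal V+\mathcal B$ is at least $c$ in the norm $(\sum J_jx_j^2)^{1/2}$. A separating hyperplane gives $w$ that annihilates $\mathcal V$, has $\sum w_j^2/J_j=1$, and satisfies

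$$\rho\sum_jw_j\sigma_j\ge c+c\sum_j|w_j|(\rho+2^{-\beta j}).$$

Rescaling $w$ proves the lemma. □

**Proof of Theorem 1(b).** Put $\rho_*=r_K(S,d)\le\Lambda^{-8}$. The possible trial values form a deterministic sequence with $O(n^{1/2})$ terms. By (A.3), those with $d_1\ge d-1/\Lambda$ have $\rho\lesssim\rho_*$, and those with $|d_1-d|\le1/\Lambda$ have $\rho\asymp\rho_*$.

Let $\mathcal G$ be the event that $|T_j-\tau_j|\le\Lambda^2J_j^{-1/2}$ for all $j$ and all trial values $d_1\ge d-1/\Lambda$. By Lemma 4(ii), $\mathbb P(\mathcal G^c)\lesssim1/n$. We make three observations about these trial values.

*First, if $|\delta|\le2\Lambda^2\rho$, then Step 3 succeeds on $\mathcal G$.* Indeed, (C.1) gives $\tau_j=\sum_lc_le_{jl}+O(\Lambda^3\rho+2^{-\beta j})$.

*Second, if $\delta\ge\Lambda^5\rho$, then Step 3 fails on $\mathcal G$.* For admissible $v_0,\dots,v_q$, (C.1) gives

$$\sum_{l=0}^qv_le_{jl}-\tau_j=s_j+\sum_{l=1}^q(v_l-c_l)e_{jl}+O\big(\delta(1+j)4^{-j}+2^{-\beta j}\big),$$

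where, with $a=\delta^{-1}\log_2(c_0/v_0)$,

$$s_j=v_0m_j(\alpha_1)-c_02^{-j\delta}m_j(\alpha_1+\delta)=v_0m_j(\alpha_1)\big\{1-2^{-\delta(j-a+O(1))}\big\}.$$

Since $\delta|a|\lesssim1$, we have $|s_j|\asymp t_j:=\min\{1,\delta(1+|j-a|)\}$ except at boundedly many levels near $a$. Since $t_j\ge\delta$, the error $\delta(1+j)4^{-j}$ is negligible except at boundedly many initial levels. If Step 3 succeeded on $\mathcal G$, Lemma 5 would give a set $E$, with $|E|\le K$, such that

$$t_j\lesssim\Lambda^2(J_j^{-1/2}+2^{-\beta j})+\Lambda^4\rho,\qquad j\notin E .$$

Let $a'$ be the point of $[0,\log_2n]$ nearest to $a$. For large $n$ we have $t_j\ge\Lambda^5\rho(1+|j-a'|)$. Hence

$$\{\rho(1+|j-a'|)-2^{-\beta j}\}_+\lesssim\Lambda^{-3}J_j^{-1/2},\qquad j\notin E.$$

This gives $F_K(\rho)\lesssim\Lambda^{-5}$, which contradicts $F_K(\rho)\ge1$.

*Third, if $|\delta|\le\Lambda^5\rho$, then the weights of Step 4 satisfy*

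$$\sum_jw_j\tau_j=-c_0\delta\{1+o(1)\}+O(\rho), \tag{C.3}$$

*uniformly as $n\to\infty$.* By Lemma 6, $\sum|w_j|\lesssim1$ and $\sum|w_j|2^{-\beta j}\lesssim\rho$. Expanding (C.1) in $\delta$ and using the constraints on $w$ gives

$$\sum_jw_j\tau_j=-c_0\delta+O\Big(\delta^2\Lambda^2+|\delta|\sum_j|w_j|(1+j)4^{-j}+\rho\Big).$$

Here $|\delta|\Lambda^2\lesssim1/\Lambda$. The inner sum is $O(\rho2^{\beta j_0}+2^{-j_0})$ for every $j_0$, so it is $o(1)$. This proves (C.3).

By Lemmas 4(ii) and 6, $\sum w_j(T_j-\tau_j)$ has exponential tails on the scale $\rho$. Combining this with the second and third observations, a trial value $d_1>d$ is accepted on $\mathcal G$ with probability at most $Ce^{-c(d_1-d)/\rho_*}$, and only if $d_1-d\le1/\Lambda$. In that range the trial values have spacing of order $\rho_*$. Summing over them gives $\mathbb P(\widehat d>d+z\rho_*,\ \mathcal G)\lesssim e^{-cz}$.

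For the other tail, let $C\le z\le c\Lambda^2$. We may assume $d-z\rho_*\ge d_-$, since $\widehat d\ge d_-$. Some trial value then lies in $[d-z\rho_*,d-z\rho_*/2]$. It passes Step 3 on $\mathcal G$, and by (C.3) it fails Step 4 with probability $O(e^{-cz})$. Larger $z$ are covered by monotonicity, because $e^{-c\Lambda^2}\lesssim1/n$.

Thus $\mathbb P(|\widehat d-d|>z\rho_*)\lesssim e^{-cz}+1/n$ for all $z>0$. The result follows, since $|\widehat d-d|\le1$ and $\rho_*^2\gtrsim1/n$. □

**Proof of Theorem 1(c).** Put $\varepsilon=r_0(S,d)$, and fix $a\in[0,\log_2n]$ and $E$ with $|E|\le K$. For each level $j$ choose $j'\in\{j,\dots,j+K\}\setminus E$. Then $J_j\lesssim J_{j'}+1$. The bracket in (3) at $(j,\varepsilon)$ is at most the bracket at $(j',(K+1)\varepsilon)$, and each $j'$ is used at most $K+1$ times. Hence

$$1\le F_0(\varepsilon)\lesssim F_K((K+1)\varepsilon)+\varepsilon^2\Lambda^3 .$$

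So $r_K\lesssim r_0$ for large $n$. Now apply (a), (b) and (A.3). □

## Appendix D - Consistency and the Case Studies

The following lemma converts counts of pairs into information.

**Lemma 7.** *For a finite set $A$, an integer $\ell\ge0$ and $|E|\le K$,*

$$\sum_{j\ge\ell,\ j\notin E}J_j(A,d)\gtrsim\min\Big\{1,\ 2^{-4d\ell}{\sum}^*(t-s)^{-2\alpha}\Big\},$$

*where $\sum^*$ runs over pairs $s<t$ in $A$ whose level is at least $\ell$ and is not in $E$.*

*Proof.* Call the left side $Y$. Write $k_I=|A\cap I|$, and let $V_j$ be the largest value of $k_I/\operatorname{Cap}(A\cap I)$ over dyadic intervals of level at most $j$ that meet $A$. Using the uniform distribution in Lemma 2(i), we get

$$k_I/\operatorname{Cap}(A\cap I)\le k_I^{-1}\sum_{s,t\in A\cap I}\gamma_d(s-t).$$

We split the double sum into three parts.

* Pairs with $|s-t|\le1$ or with level below $\ell$ contribute $O(k_I2^{2d\ell})$.
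* A level $i\in E$ with $i<j$ contributes at most $C\sum k_{I_1}k_{I_1'}2^{-i\alpha}\lesssim k_IV_i$. The sum is over Whitney pairs of level $i$ inside $I$.
* The remaining levels contribute $O(k_IV_jY^{1/2})$ by Cauchy–Schwarz. Indeed, over their Whitney pairs, $\sum k_{I_1}k_{I_1'}\le k_I^2$ and $\sum k_{I_1}k_{I_1'}2^{-2i\alpha}\le V_j^2Y$.

Hence

$$V_j\le C\Big(2^{2d\ell}+\sum_{i\in E,\ i<j}V_i+V_jY^{1/2}\Big).$$

If $CY^{1/2}>1/2$, the lemma holds. Otherwise, absorb the last term and iterate over the elements of $E$ to get $V_j\lesssim2^{2d\ell}$ for all $j$. Thus $\operatorname{Cap}(A\cap I)\gtrsim2^{-2d\ell}k_I$ for every dyadic $I$. Substituting this into (2) finishes the proof. □

**Proof of Theorem 2.** (a) The average of the first $k$ observations is Gaussian with variance $O(k^{-\alpha})$, so it converges to $\mu$ almost surely. We may therefore use $y=x-\mu\underline1$ in (4). Then $\mathbb ET_j=\tau_j$. The proof of Lemma 4 still applies, with constants that depend on $\theta$. The statistics $T_j$ do not involve $\beta$ or $L$.

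Fix $D$ and a rational $d_1\in D$ that satisfies (6). As $n\to\infty$, $J_j(S\cap[1,n],d_1)$ increases to a limit in $[0,\infty]$. By Lemma 7 with $E=\emptyset$, every tail sum of these limits is at least the same positive constant. So every tail sum is infinite. Choose $n_k$ such that $\sum_{j\ge k}J_j\ge k^2$ for $S\cap[1,n_k]$, and on that set define

$$Y_k(d_1)=\sum_{j\ge k}J_jT_j\Big/\sum_{j\ge k}J_j .$$

Let $d$ lie in the interior of $D$. If $d<d_1$, then $\mathbb EY_k\to0$ by (C.1), and $\operatorname{var}Y_k=O(k^{-2})$. Hence $Y_k\to0$ almost surely.

If $d>d_1$, then $\mathbb EY_k\to\infty$ by (C.1). Every polynomial $Y$ of degree two in Gaussian variables satisfies $\mathbb P(|Y|\le1)\le C(\mathbb EY^2)^{-1/4}$ (Carbery and Wright 2001). Hence $\mathbb P(Y_k\to0)=0$.

If (6) holds at $d$, it holds at every larger value. So the infimum of the rational $d_1\in D$ that satisfy (6) and have $Y_k(d_1)\to0$ equals $d$ almost surely. Taking the lower limit along a sequence $D\uparrow(0,1/2)$ gives the required function.

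The Bayesian statement is now Doob's martingale argument. Condition (6) defines an interval of values of $d$. If (6) fails at $d$, then $d$ lies below that interval, and the function just constructed is almost surely at most its left endpoint. So every event $\{d>v\}$, for $v$ in the interval or at its left endpoint, is determined by the data up to a null set. This gives posterior concentration at almost every $\theta$ whose $d$ is interior to the interval. If the left endpoint $d_*$ itself satisfies (6), we also use $Y_k(d_*)$. It tends to zero almost surely when $d<d_*$. When $d=d_*$ its mean stays bounded away from zero and its variance is $O(k^{-2})$. So $\{d<d_*\}$ is also determined by the data, which covers the endpoint. Convergence of the posterior mean follows because $d$ is bounded.

(b) Choose an integer $H$ for which the sum in (6) is finite. Consider the convex function $\varphi\mapsto\int(f_{d'}e^{\varphi}-f\varphi)$ on cosine polynomials of degree at most $H$. It tends to infinity along every ray: exponentially if the direction is positive somewhere, and linearly otherwise. It therefore has a minimizer $\varphi$. The first-order conditions say that $f_{d'}e^\varphi$ and $f$ have the same autocovariances at lags $0,\dots,H$.

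Give both models the mean $\mu$. By (A.2) and the choice of $H$, the difference of their covariance matrices on $S\cap[1,n]$ has Frobenius norm bounded in $n$. Both matrices are bounded below by a fixed positive multiple of the identity. So the symmetrized Kullback–Leibler divergences are bounded in $n$. For Gaussian laws this implies mutual absolute continuity (Hájek 1958). □

For the corollaries it suffices, by Theorem 1 and (A.3), to bound $r_0$ from below and $r_K$ from above. Directly from (3), for every integer $\ell\ge0$ and every $a$,

$$r_K\le2^{-\beta\ell}+\Big(\min_{|E|\le K}\sum_{j\ge\ell,\ j\notin E}J_j\Big)^{-1/2}, \tag{D.1}$$

$$r_0\gtrsim\min\Big\{2^{-\beta\ell},\Big(\sum_{j\ge\ell}(1+j-\ell)^2J_j\Big)^{-1/2}\Big\},\qquad r_0\ge\Big(\sum_j(1+|j-a|)^2J_j\Big)^{-1/2}. \tag{D.2}$$

In particular, $r_0\gtrsim n^{-\beta/(2\beta+1)}$ for every $S$. In each proof below, $\ell$ is chosen so that $2^{-\beta\ell}\asymp\varepsilon_n$.

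**Proof of Corollary 1.** Let $I\subset[1,n]$ have level $j$, and put $A=S\cap I$. For every real $z$,

$$\operatorname{Cap}(A)\ge2z|A|-z^2\sum_{s,t\in A}\gamma_d(s-t).$$

The double sum has expectation $O(p2^j+p^22^{j(2-\alpha)})$. Optimizing over $z$, and using Lemma 2(ii) for the reverse bound, gives $\mathbb Eu(I)\asymp\min(1,p2^{2dj})$.

The summands of $J_j$ are bounded, and they split into boundedly many families of independent variables. By Bernstein's inequality, with probability $1-O(1/n)$ we have, for all $j\le\log_2n$,

$$J_j+\Lambda\asymp\overline J_j+\Lambda,\qquad\overline J_j=\min\{n2^{-j},np^22^{(4d-1)j}\}.$$

The terms $\Lambda$ are negligible in what follows, since $\Lambda^4=o(\varepsilon_n^{-2})$.

If $d<1/4$, then $\overline J_j$ decreases geometrically, and it has order $\varepsilon_n^{-2}$ for $\ell\le j\le\ell+K$. Apply (D.1) and the first bound in (D.2).

If $d>1/4$, then $\overline J_j$ rises and falls geometrically. Its peak has order $np^{1/(2d)}$ and occurs at a level $j_*$ with $2^{j_*}\asymp p^{-1/(2d)}$. For the lower bound, take $a=j_*$ in (D.2). For the upper bound, use in (D.1) the $K+1$ levels that start at $\max(\ell,j_*)$. □

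**Proof of Corollary 2.** *Upper bound.* Let $C_22^\ell\le k\le N$, with $C_2$ a large constant. Form $\lfloor N/k\rfloor$ disjoint groups of $k$ successive points of $S$. At least half of the groups have diameter at most $4k/p$. At most one group meets both intervals of a given Whitney pair. So $J_j(S,d)$ is at least the sum of the $J_j$ of the groups.

Fix $E$ with $|E|\le K$. No five points have all their pairs at the same level. By Ramsey's theorem there is an integer $k_0=k_0(K)$ with the following property: any $k_0$ points at mutual distances at least $2^{\ell+2}$ include a pair whose level is at least $\ell$ and is not in $E$. For large $C_2$, $k_0$ points drawn at random from a group have such distances with probability at least $1/2$. Every group therefore contains at least $ck^2$ such pairs. Lemma 7 now gives

$$\sum_{j\ge\ell,\ j\notin E}J_j\gtrsim\frac Nk\min\{1,(k2^{-\ell})^{4d}p^{2\alpha}\}.$$

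Take $k=\lceil C_22^\ell\rceil$ if $d\le1/4$, and $k=\lceil C_22^\ell p^{-\alpha/(2d)}\rceil$ otherwise. In both cases the right side has order $np^\zeta2^{-\ell}\asymp\varepsilon_n^{-2}$. This also shows that $k\le N$ for large $n$. Apply (D.1).

*Lower bound.* Choose an integer $w\ge0$ with $p\le2^{-w}<2p$. Keep the first $2^\ell$ times of every period of length $2^{\ell+w}$. At least $N$ times in $[1,n]$ are kept; let $S$ consist of any $N$ of them.

Then $J_{\ell+i}=0$ for $0\le i<w-2$. For the other $i\ge0$, an interval of level $\ell+i$ meets $O(p2^i)$ blocks, each of capacity $O(2^{\ell\alpha})$. By subadditivity,

$$J_{\ell+i}\lesssim n2^{-\ell}\min\{2^{-i},p^22^{(4d-1)i}\}\lesssim n2^{-\ell}p^\zeta .$$

Use the last bound for $i\le w/(2d)$, and the bound $n2^{-\ell-i}$ for larger $i$. This gives $\sum_{i\ge0}(1+i)^2J_{\ell+i}\lesssim(1+w)^3\varepsilon_n^{-2}$. Apply (D.2). □

**Proof of Corollary 3.** By Lemma 2(ii), every pattern with $N$ points has $J_j\lesssim\min\{n2^{-j},N2^{-j\alpha}\}$. This bound decreases geometrically and has order $\varepsilon_n^{-2}$ at $j=\ell$. So (D.2) gives the lower bound.

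For the upper bound, put $k=\lceil2^{2d\ell}\rceil$ and $M=\min\{N,\lfloor n/k\rfloor\}$. Let $S$ contain $k,2k,\dots,Mk$. Take a dyadic interval $I\subset[1,Mk]$ of level $j\ge\ell$. The uniform distribution $\nu$ on the multiples of $k$ in $I$ satisfies

$$\nu'G_S\nu\lesssim k2^{-j}+2^{-j\alpha}\lesssim2^{-j\alpha},$$

so $u(I)\gtrsim1$. Hence $J_j\gtrsim Mk2^{-j}\asymp\varepsilon_n^{-2}$ for $\ell\le j\le\ell+K$, and (D.1) completes the proof. □
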